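# On the Cost of Precise Aggregate Translations in Answer Set Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaminski and Schaub characterize grounding with the help of a translation of aggregates into propositional formulas that yields precise well-founded models but has exponential size. We prove unconditionally that formulas without auxiliary atoms cannot attain this precision in polynomial size, even when weights are written in unary and propagation is therefore tractable. There are sum aggregates with relation $=$ and unary length at most $N$ for which every equivalent and equally precise formula has size $N^{\Omega(\log\log N)}$. This holds even if the formula may nest inequality aggregates with arbitrary weights. If each weight is positive and at least a $1/\kappa$ fraction of the bound, with $5\le\kappa\le(\log N)^{O(1)}$, the optimal worst-case size is $N^{\Theta(\log\kappa)}$. Without this restriction, our upper bound is $N^{O(\log N)}$. For unary weights, sums compared by $=$ or $\neq$ are the only aggregates of their language without polynomial translations. The core of the proof is a superpolynomial lower bound on monotone formulas for the unary subset sum problem.

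## 1 Introduction

Most systems for Answer Set Programming (ASP) instantiate a program before searching for its stable models. Kaminski and Schaub (2021) explain this step through well-founded models: a grounder approximates the certain and the possible atoms of a program and keeps the rule instances that remain applicable. Aggregates enter this account through a translation into propositional formulas. Since the translation of Ferraris (2011) leaves too many atoms possible, they replace it by a strongly equivalent and more precise translation $\pi$.

Precision can make the difference between a finite and an infinite grounding. Take the program
$$
\begin{aligned}
x&\leftarrow\neg x' & x'&\leftarrow\neg x & h&\leftarrow \#\mathrm{sum}\{2:x;\ 4:y\}=3\\
y&\leftarrow\neg y' & y'&\leftarrow\neg y & n(0)&\leftarrow h \qquad n(f(X))\leftarrow n(X).
\end{aligned}
$$
No subset of $\{2,4\}$ adds up to $3$. Under $\pi$, atom $h$ is false and the well-founded model is finite. Now replace the aggregate by the strongly equivalent conjunction of two aggregates with bounds $\le 3$ and $\ge 3$. Each conjunct is satisfiable on its own, so $h$ becomes possible, and so do infinitely many atoms over $n$.

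The price of $\pi$ is one implication for every set of elements that violates the aggregate. We ask how much of this size is needed. Kaminski and Schaub observe that propagating a sum under $=$ or $\neq$ amounts to solving subset sum problems. This is an obstacle only for large weights. For weights written in unary, subset sum is solvable in polynomial time and even lies in $\mathrm{TC}^0$ (Elberfeld et al. 2012), so it has classical formulas of polynomial size. One might thus expect a polynomial replacement for $\pi$ whenever weights are small.

Our main result rules this out. There are aggregates of unary length at most $N$ such that every classically equivalent formula over the same atoms that is as precise as $\pi$ has size
$$N^{\Omega(\log\log N)}.$$
Size counts occurrences of atoms and constants. The formula may use sum aggregates with relations $\le$ and $\ge$ as additional connectives, with any weights and any nesting. Thus no polynomial combination of inequalities repairs the loss seen in the example.

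The bound is tight, up to the constant in the exponent, on the class containing our examples. In this class, the bound of the aggregate exceeds each weight by at most a polylogarithmic factor. For arbitrary unary weights, a gap to our upper bound $N^{O(\log N)}$ remains.

Section 2 fixes notation. Section 3 defines precise translations, gives upper bounds, and reduces the lower bound to a question about monotone formulas. Section 4 answers this question. Section 5 draws consequences for auxiliary atoms and finite groundings. Section 6 discusses earlier work and Section 7 concludes. All proofs are in Appendix A.

## 2 Foundations

Logarithms have base $2$ unless a base is shown.

### 2.1 Formulas and their values

A *threshold formula* is an atom or an expression
$$[\,w_1F_1+\dots+w_mF_m\ge c\,]$$
with $m\ge0$, integers $w_i$ and $c$, and threshold formulas $F_i$. Its *size* $|F|$ is the number of leaves of its syntax tree. Finite propositional formulas are special cases. A conjunction is $[F_1+\dots+F_m\ge m]$, a disjunction is $[F_1+\dots+F_m\ge1]$, and $F\to G$ is $[G-F\ge0]$. The empty conjunction and disjunction are $\top$ and $\bot$, and $\neg F$ is $F\to\bot$.

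For sets $X$ and $I$ of atoms, the *value* $F(X,I)\in\{0,1\}$ is defined recursively. An atom has value $1$ iff it belongs to $X$. The expression above has value $1$ iff
$$\sum_{w_i>0}w_i\,F_i(X,I)+\sum_{w_i<0}w_i\,F_i(I,X)\ \ge\ c .$$
Values are monotone in $X$ and antimonotone in $I$, and $F(X,X)$ is the classical truth value of $F$ in $X$.

For a propositional formula, $F(X,I)=1$ says that $X$ satisfies the ID-reduct $F_I$ (Truszczyński 2012). For sums with relation $\ge$, the value agrees with the propagation of Kaminski and Schaub (2021, Section 7.1).

A propositional formula is an *$\mathcal R$-formula* if no implication occurs in the antecedent of another one.

### 2.2 Well-founded models

A *program* is a set of rules $h\leftarrow F$ with an atom $h$ and a threshold formula $F$. For a program $P$, let $S_P(I)$ be the least fixed point of
$$X\mapsto\{h\mid (h\leftarrow F)\in P,\ F(X,I)=1\}.\tag{1}$$
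Pairs of certain and possible atoms are ordered by precision: $(I,J)\le_p(I',J')$ iff $I\subseteq I'$ and $J'\subseteq J$. The *well-founded model* $\mathit{WM}(P)$ is the $\le_p$-least fixed point of $(I,J)\mapsto(S_P(J),S_P(I))$.

We call $X$ and $I$ *comparable* if one contains the other.

**Lemma 1.** *Let $F$ and $G$ be threshold formulas with $F(X,I)=G(X,I)$ for all comparable $X$ and $I$.*

*Then, replacing occurrences of $F$ by $G$ in the bodies of a program preserves its well-founded model.*

### 2.3 Aggregates

We consider aggregates after instantiation. An *aggregate* $a$ has the form $f\{e_1;\dots;e_n\}\prec b$. Here $f$ is one of $\#\mathrm{count}$, $\#\mathrm{sum}$, $\#\mathrm{sum}^+$, $\#\mathrm{sum}^-$, the relation $\prec$ is one of $<,\le,>,\ge,=,\neq$, and $b$ is an integer. Each element $e_i$ consists of a ground tuple and a *condition*, which is a conjunction of ground atoms.

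The function $f$ gives each tuple $t$ an integer *weight* $w(t)$. This is $1$ for $\#\mathrm{count}$. For the three sums, it is the leading integer of $t$ (or $0$ if there is none), its positive part, and its negative part, respectively. A set of tuples *justifies* $a$ if its total weight stands in relation $\prec$ to $b$. A set of elements justifies $a$ if its set of tuples does.

Write $D^\wedge$ for the conjunction of the conditions of a set $D$ of elements. The translation of Kaminski and Schaub (2021, Section 4) is
$$\pi(a)=\bigwedge_{D\text{ does not justify }a}\Big(D^\wedge\to\bigvee_{C\cap D=\emptyset,\ C\cup D\text{ justifies }a}C^\wedge\Big).$$
Let $\varphi_t$ be the disjunction of the conditions of the elements with tuple $t$, and let $E(X)=\{t\mid X\models\varphi_t\}$.

**Proposition 2.** *Let $a$ be an aggregate. Then,*

(a) *for $I\subseteq X$, we have $\pi(a)(X,I)=1$ iff some set between $E(I)$ and $E(X)$ justifies $a$, and*

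(b) *for $X\subseteq I$, we have $\pi(a)(X,I)=1$ iff every set between $E(X)$ and $E(I)$ justifies $a$.*

The *norm* of $a$ is its length in unary notation. It is $|b|$ plus, for each element, one plus the absolute value of its weight plus the number of atoms in its condition. For an integer $\kappa$, we say that $a$ has *ratio at most $\kappa$* if $w(t)>0$ and $b\le\kappa\,w(t)$ for all its tuples $t$.

## 3 Precise translations

We prove lower bounds under a weak requirement on translations and upper bounds under a strong one. For a set $J$ of atoms, let $P_J$ consist of the rules $x\leftarrow\neg x'$ and $x'\leftarrow\neg x$ for all $x\in J$, where the atoms $x'$ are fresh.

**Definition 1.** Let $a$ be an aggregate, $F$ be a threshold formula over the atoms of $a$, and $h$ be a fresh atom.

We call $F$ a *precise translation* of $a$ if it is classically equivalent to $\pi(a)$ and, for every set $J$ of atoms of $a$,
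$$\mathit{WM}(P_J\cup\{h\leftarrow\pi(a)\})\le_p\mathit{WM}(P_J\cup\{h\leftarrow F\}).$$

We call $F$ an *exact translation* of $a$ if it is an $\mathcal R$-formula, it is strongly equivalent to $\pi(a)$, and substituting it for $\pi(a)$ preserves the well-founded model of every program.

Every exact translation is precise. Exactness also covers recursion through the aggregate.

### 3.1 Upper bounds

A *basic formula* for $a$ is built from the formulas $\varphi_t$ and $\neg\varphi_t$ by conjunction and disjunction. The next result lets us disregard strong equivalence when designing one.

**Proposition 3.** *Let $Z$ be a basic formula for $a$ that is classically equivalent to $\pi(a)$. Let $Z^*$ result from $Z$ by replacing each $\neg\varphi_t$ with $\varphi_t\to Z$.*

*Then, $Z^*$ is an $\mathcal R$-formula of size at most $|Z|^2$, it is strongly equivalent to $\pi(a)$, and $Z^*(X,I)=Z(X,I)$ for all $X$ and $I$.*

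**Example 1.** For $\#\mathrm{sum}\{1:x;\,-1:y\}\ge0$, take $Z=x\vee\neg y$. This formula is not strongly equivalent to the aggregate, but $Z^*=x\vee(y\to x\vee\neg y)$ is.

**Theorem 4.** *Let $a$ be an aggregate of norm at most $N$, where $N\ge2$.*

*Then, $a$ has an exact translation of size*

(a) *$N^{O(1)}$ if its function is $\#\mathrm{count}$ or its relation is one of $<,\le,>,\ge$,*

(b) *$N^{O(\log\kappa)}$ if it has ratio at most $\kappa$, where $\kappa\ge2$, and*

(c) *$N^{O(\log N)}$ in any case.*

### 3.2 From precision to monotonicity

A *monotone real formula* is a tree whose leaves are Boolean variables or real constants. Each inner node applies a nondecreasing real function to its one or two children. Its size is the number of leaves labeled by variables.

Fix positive integers $w_1,\dots,w_n$ and $b$. Their *subset sum function* maps $J\subseteq\{x_1,\dots,x_n\}$ to $1$ if some subset of $J$ has total weight $b$, where $x_i$ weighs $w_i$, and to $0$ otherwise. For ${\prec}\in\{=,\neq\}$, let
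$$a_\prec\ =\ \big(\#\mathrm{sum}\{w_1,1:x_1;\ \dots;\ w_n,n:x_n\}\prec b\big).$$

**Proposition 5.** *Let $F$ be a precise translation of $a_=$ or of $a_{\neq}$.*

*Then, the subset sum function has a monotone real formula of size at most $|F|$.*

## 4 Subset sums with small weights

Dynamic programming gives monotone circuits of size $O(nb)$ for the subset sum function. A bound that is superpolynomial in $n$ and $b$ therefore needs an argument specific to formulas.

### 4.1 The instances

Throughout this section, fix an integer $d\ge1$ and let
$$k=2^d+1,\qquad s=(k+1)d+1.$$
Fix a prime $p$ with $k<p\le2k$ and an integer $r\ge60s^2$. Let $\mathbb F$ be the field with $p$ elements, represented by $0,\dots,p-1$. We write $|v|$ for the number of nonzero entries of a vector, $\mathbf 1$ for an all-ones vector, and $\mathbf e_j$ for a unit vector.

Put $Q=(k+1)kp$ and $\mathrm{num}(z)=\sum_{i=1}^r z_iQ^{i-1}$ for $z\in\mathbb Z^r$.

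**Definition 2.** The *hard instance* has one atom $x_{j,z}$ of weight $Q^r+\mathrm{num}(z)$ for each $j\in\{0,\dots,k\}$ and $z\in\{0,\dots,kp-1\}^r$. Its bound is
$$b=(k+1)Q^r+\mathrm{num}(g),\qquad\text{where } g=\mathbf e_1+p(k-1)\mathbf 1.$$

We test formulas on inputs described by two sets of matrices:
$$\mathcal A_0=\{A\in\mathbb F^{r\times k}\mid A\mathbf 1=\mathbf e_1\},\qquad \mathcal B_0=\{B\in\mathbb F^{r\times s}\mid B^{\mathsf T}\mathbf e_1=\mathbf 1\}.$$
For $A\in\mathcal A_0$ with columns $z_1,\dots,z_k$, let $z_0=g-z_1-\dots-z_k$, computed over the integers. For such $A$ and for $B\in\mathcal B_0$, define
$$J_A=\{x_{j,z_j}\mid0\le j\le k\},\qquad J^B=\{x_{j,z}\mid |B^{\mathsf T}z|\le d\},$$
where $B^{\mathsf T}z$ is computed in $\mathbb F$.

**Lemma 6.** *Let $A\in\mathcal A_0$ and $B\in\mathcal B_0$.*

*Then, $J_A$ is a set of atoms of the hard instance with total weight $b$, and no subset of $J^B$ has total weight $b$.*

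The atoms in $J_A\setminus J^B$ correspond to the columns of $B^{\mathsf T}A$ with more than $d$ nonzero entries. A formula that separates the two kinds of inputs must, in effect, locate such a column. We show that a factor $p^{\Theta(r)}$ in its size pays for about one linear combination of the rows and one of the columns of $B^{\mathsf T}A$. We then show that $d$ combinations of each kind are too few.

### 4.2 Shrinking formulas

Let $\mathcal A\subseteq\mathcal A_0$ and $\mathcal B\subseteq\mathcal B_0$ be nonempty. A monotone real formula *separates* them if its value on $J_A$ exceeds its value on $J^B$ for all $A\in\mathcal A$ and $B\in\mathcal B$. Let $L(\mathcal A,\mathcal B)$ be the least size of such a formula. Passing to subsets does not increase $L$.

The next lemma follows the argument of Johannsen (1998).

**Lemma 7.** *Let $L(\mathcal A,\mathcal B)\ge2$.*

*Then, there are $\mathcal A'\subseteq\mathcal A$ and $\mathcal B'\subseteq\mathcal B$, each of relative size at least $1/2$, with $L(\mathcal A',\mathcal B')\le\frac23L(\mathcal A,\mathcal B)$.*

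### 4.3 Spread sets of matrices

We view a matrix $A\in\mathbb F^{r\times m}$ as a linear map and write $A|_U$ for its restriction to a subspace $U$ of $\mathbb F^m$.

**Definition 3.** Let $\mathcal A\subseteq\mathbb F^{r\times m}$ be nonempty and $U$ be a subspace of $\mathbb F^m$.

The set $\mathcal A$ is *fixed on* $U$ if $A|_U$ is the same for all $A\in\mathcal A$. In this case, its *cost* is
$$c(\mathcal A,U)=rm-0.9\,r\dim U-\log_p|\mathcal A|.$$
It is *$(U,\delta)$-spread* if it is fixed on $U$ and, for every subspace $U'\supseteq U$, each value of $A|_{U'}$ is taken by at most a fraction $p^{-\delta r(\dim U'-\dim U)}$ of $\mathcal A$.

A set fixed on $U$ has at most $p^{r(m-\dim U)}$ members. Hence
$$c(\mathcal A,U)\ge\tfrac r{10}\dim U.\tag{2}$$
Passing to a subset of relative size at least $p^{-x}$ adds at most $x$ to the cost. If $x\le r/10$, it turns a $(U,\delta)$-spread set into a $(U,\delta-0.1)$-spread one.

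Lost spread can be restored by enlarging $U$.

**Lemma 8.** *Let $\mathcal A\subseteq\mathbb F^{r\times m}$ be fixed on $U$.*

*Then, there are a subspace $U'\supseteq U$ and pairwise disjoint subsets of $\mathcal A$, called parts, such that*

(a) *each part is $(U',0.9)$-spread and has cost at most $c(\mathcal A,U)+1$ with respect to $U'$, and*

(b) *the union of the parts has relative size at least $p^{-m^2-1}$ in $\mathcal A$.*

Let $U\subseteq\mathbb F^k$ and $V\subseteq\mathbb F^s$ be subspaces. For $M,M'\in\mathbb F^{s\times k}$, write $M\equiv_{U,V}M'$ if $Mu=M'u$ for all $u\in U$ and $v^{\mathsf T}M=v^{\mathsf T}M'$ for all $v\in V$. Products of spread sets fill an entire class of this equivalence relation.

**Lemma 9.** *Let $\mathcal A\subseteq\mathbb F^{r\times k}$ be $(U,0.7)$-spread and $\mathcal B\subseteq\mathbb F^{r\times s}$ be $(V,0.7)$-spread. Let $M$ satisfy $B^{\mathsf T}A\equiv_{U,V}M$ for all $A\in\mathcal A$ and $B\in\mathcal B$.*

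*Then, at least a fraction $\frac12p^{-sk}$ of the pairs in $\mathcal A\times\mathcal B$ satisfies $B^{\mathsf T}A=M$.*

### 4.4 Evasive matrices

We next describe classes in which no column is forced to have many nonzero entries. A few rows absorb the constraints from $V$. All other rows vanish on the sparse vectors of $U$.

**Definition 4.** A matrix $M\in\mathbb F^{s\times k}$ is *evasive* for $(U,V)$ if there are $\lambda\in\mathbb F^k$ and $R\subseteq\{1,\dots,s\}$ such that

(E1) $\lambda^{\mathsf T}u=0$ for all $u\in U$ with $|u|\le2^{d+1-\dim U}$,

(E2) restriction to the coordinates in $R$ maps $V$ bijectively onto $\mathbb F^R$, and

(E3) $(Mu)_i=\lambda^{\mathsf T}u$ for all $u\in U$ and $i\notin R$.

**Lemma 10.** *Let $M$ be evasive for $(U,V)$. Then,*

(a) *for all subspaces $U'\supseteq U$ and $V'\supseteq V$, some $M'\equiv_{U,V}M$ is evasive for $(U',V')$, and*

(b) *if $\dim U\le d+1$ and $\dim V\le d$, then for each $j\in\{1,\dots,k\}$ some $M'\equiv_{U,V}M$ satisfies $|M'\mathbf e_j|\le d$.*

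### 4.5 The lower bound

**Definition 5.** Sets $\mathcal A\subseteq\mathcal A_0$ and $\mathcal B\subseteq\mathcal B_0$ form a *position of level $i$* if there are subspaces $U$ and $V$ such that

(P1) $\mathcal A$ is $(U,0.8)$-spread and $\mathcal B$ is $(V,0.8)$-spread,

(P2) $c(\mathcal A,U)\le(i+1)r/10$ and $c(\mathcal B,V)<(i+1)r/10$, and

(P3) some $M$ that is evasive for $(U,V)$ satisfies $B^{\mathsf T}A\equiv_{U,V}M$ for all $A\in\mathcal A$ and $B\in\mathcal B$.

**Lemma 11.** *Positions have the following properties.*

(a) *$(\mathcal A_0,\mathcal B_0)$ is a position of level $0$.*

(b) *Let $(\mathcal A,\mathcal B)$ be a position of level $i$, and let $\mathcal A_1\subseteq\mathcal A$ and $\mathcal B_1\subseteq\mathcal B$ have relative size at least $p^{-r/20}$. Then, some subsets of $\mathcal A_1$ and $\mathcal B_1$ form a position of level $i+1$.*

(c) *Every position $(\mathcal A,\mathcal B)$ of level $d$ satisfies $L(\mathcal A,\mathcal B)\ge2$.*

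Alternating Lemma 7 with Lemma 11(b) gives the bound.

**Theorem 12.** *Every monotone real formula for the subset sum function of the hard instance has size at least $p^{dr/40}$.*

The norm of the hard instance is at most $p^{7r}$, while $d$ can be chosen arbitrarily large.

**Corollary 13 (Main result).** *Let $N$ be sufficiently large and $\kappa$ be an integer with $5\le\kappa\le(\log N)^{1/3}$.*

*Then, there are aggregates $a_=$ and $a_{\neq}$ of norm at most $N$ and ratio at most $\kappa$ all of whose precise translations have size at least*
$$N^{(\log\kappa)/1000}.$$
*For $\kappa=\lfloor(\log N)^{1/3}\rfloor$, this is $N^{\Omega(\log\log N)}$.*

Together with Theorem 4, this settles which kinds of aggregates have polynomial translations when weights are unary.

**Corollary 14.** *The following statements hold for both precise and exact translations.*

(a) *The aggregates with function $f$ and relation $\prec$ have translations of size polynomial in their norm iff $f=\#\mathrm{count}$ or ${\prec}\notin\{=,\neq\}$.*

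(b) *Fix $\gamma>0$. For large $N$ and $5\le\kappa\le(\log N)^\gamma$, the worst-case size of a smallest translation of an aggregate of norm at most $N$ and ratio at most $\kappa$ is $N^{\Theta(\log\kappa)}$.*

The blowup is due to precision alone. The conjunction of the two inequalities is strongly equivalent to $a_=$, and it has a polynomial translation by Theorem 4(a).

## 5 Refinements

### 5.1 Auxiliary atoms

A *definition of depth $D$* for an aggregate $a$ is a finite program whose heads are auxiliary atoms, one of which is distinguished. Each auxiliary atom has a level in $\{1,\dots,D\}$. The bodies of its rules are threshold formulas over the atoms of $a$ and auxiliary atoms of lower level. The size of the definition is the total size of its bodies.

Its *unfolding* arises from the distinguished atom by repeatedly replacing auxiliary atoms with the disjunction of their bodies. By the fixed point equations and induction on levels, the distinguished atom and the unfolding receive the same value in a well-founded model, provided no other rules define the auxiliary atoms. We therefore call a definition *precise* if its unfolding is a precise translation.

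**Corollary 15.** *Let $a$ be one of the aggregates of Corollary 13.*

*Then, every precise definition of depth $D$ for $a$ has size at least $N^{(\log\kappa)/(1000D)}$. Moreover, $a$ has a precise definition of depth $O(\log\kappa)$ and size $N^{O(1)}$.*

In particular, no rewriting with a bounded number of layers of auxiliary atoms is both precise and polynomial, even if its rules contain inequality aggregates.

### 5.2 Finite well-founded models

Every translation below the bound suffers from the effect seen in the introduction. Let $P_\infty$ consist of $n(0)\leftarrow h$ and the ground instances of $n(f(X))\leftarrow n(X)$.

**Corollary 16.** *Let $a_=$ be as in Corollary 13. Let $F$ be a threshold formula over its atoms that is classically equivalent to $\pi(a_=)$ and has size less than $N^{(\log\kappa)/1000}$.*

*Then, for some set $J$, the well-founded model of $P_J\cup P_\infty\cup\{h\leftarrow\pi(a_=)\}$ is finite, whereas that of $P_J\cup P_\infty\cup\{h\leftarrow F\}$ is infinite.*

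## 6 Related work

We first discuss translations of aggregates, then lower bounds, and finally the origins of our techniques.

Ferraris and Lifschitz (2005) translate weight constraints into nested expressions. They note that the result can be exponential and that new atoms reduce it to pseudo-polynomial size. Ferraris (2011) covers arbitrary aggregates by means of implications. Alviano et al. (2015) rewrite recursive aggregates into monotone ones with auxiliary atoms and saturation, and Proposition 3 is in a similar spirit. These works aim at preserving stable models.

By Proposition 2, the translation $\pi$ realizes the ultimate approximation of an aggregate at the level of tuples. Pelov et al. (2007) study this approximation and its complexity. Kaminski and Schaub (2021) use $\pi$ to specify propagation, and their grounder does not output it. Our bounds concern the size of any formula that could take its place. They do not concern the running time of a propagator.

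The closest lower bounds connect propagation with monotone computation. Bessiere et al. (2009) do so for clausal decompositions of constraints, and Ikenmeyer et al. (2019) for hazard-free circuits. Proposition 5 applies the same principle. Known obstacles for pseudo-Boolean constraints rely on large coefficients, either through NP-hardness (Aavani 2011) or through bounds on decision diagrams (Abío et al. 2012). We are not aware of an earlier lower bound on monotone formulas for subset sum that is superpolynomial in the unary length of the instance.

The classical result of this shape is the bound of Karchmer and Wigderson (1990) for connectivity. It does not transfer directly. The usual encoding of paths by sums reserves separate digits for each layer, which makes the numbers larger than the bound obtained.

Section 4 follows the simulation method of Raz and McKenzie (1999). Lemma 8 adapts the density-restoring partitions of Göös et al. (2017) from sets of coordinates to subspaces. Lemma 9 rests on the inner product estimate of Chor and Goldreich (1988), and simulation theorems for inner products are given by Chattopadhyay et al. (2019). In those theorems, each inner product has its own pair of inputs. Here every column of $A$ meets every column of $B$, which keeps the weights small and forces us to track linear combinations on both sides. The halving of supports in Lemma 10 is a folklore argument for linear queries.

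The upper bounds combine Valiant's (1984) formulas with divide and conquer and with color coding (Alon et al. 1995), as applied to subset sum by Bringmann (2017).

## 7 Conclusion

For unary weights, the translation $\pi$ can be replaced by a polynomial one for counts and inequalities, with the same stable and well-founded models. For sums under $=$ and $\neq$, it can be reduced to quasi-polynomial size but not to polynomial size. Neither nested inequality aggregates nor a bounded number of layers of auxiliary atoms change this.

We have determined the exponent up to a constant factor when the ratio is polylogarithmic. For arbitrary ratios, we have only placed it between $\Omega(\log\log N)$ and $O(\log N)$, and its exact order remains open.

## Appendix A Proofs

*Proof of Lemma 1.* Comparability is symmetric in $X$ and $I$. By induction on formulas, corresponding bodies of the two programs thus have the same values on comparable pairs.The well-founded model is the limit of the transfinite iteration that starts from the least precise pair. Its stages are consistent and increase in precision. Hence each stage $(I,J)$ satisfies
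$$I\subseteq S_P(J)\subseteq S_P(I)\subseteq J.$$
So $S_P(J)$ is the least prefixed point of its operator (1) among the subsets of $J$. Likewise, $S_P(I)$ is the least prefixed point of its operator among the supersets of $I$. Both descriptions involve comparable pairs only. By induction, the two programs have the same stages. ∎

*Proof of Proposition 2.* By the definition of values, $\pi(a)(X,I)=1$ iff every set $D$ of elements whose conditions hold in $I$ can be extended to a justifying set by elements whose conditions hold in $X$. The extension may be empty.

*Property (a).* For necessity, let $D$ contain all elements whose conditions hold in $I$. Conversely, a justifying set between $E(I)$ and $E(X)$ can be reached from every $D$.

*Property (b).* For necessity, take a set $S$ between $E(X)$ and $E(I)$ and let $D$ have $S$ as its set of tuples. No extension adds a tuple, so $S$ justifies $a$. Conversely, extend $D$ by all elements whose conditions hold in $X$. ∎

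*Proof of Proposition 3.* The size bound and membership in $\mathcal R$ are immediate. Write $Z=\theta\big((\varphi_t)_t,(\neg\varphi_t)_t\big)$ with $\theta$ monotone.

*Values.* The formula $\varphi_t\to Z$ has value $1$ at $(X,I)$ iff $I\not\models\varphi_t$ or $Z(X,I)=1$. If $Z(X,I)=0$, the replacement changes no argument of $\theta$. If $Z(X,I)=1$, it can only increase arguments. In both cases $Z^*(X,I)=Z(X,I)$.

*Strong equivalence.* Formulas with the same here-and-there models are strongly equivalent (Lifschitz et al. 2001; Ferraris 2011). Recall that, for $X\subseteq Y$, the pair $(X,Y)$ satisfies an atom iff $X$ does, and conjunction and disjunction are evaluated as usual. It satisfies $G\to H$ iff $Y\models G\to H$ and $(X,Y)\models G$ implies $(X,Y)\models H$. Moreover, $(X,Y)\models G$ implies $Y\models G$.

The formula $\pi(a)$ is a conjunction of implications between implication-free formulas. Hence $(X,Y)\models\pi(a)$ iff $X\models Z$ and $Y\models Z$. Also, $(X,Y)\models Z$ iff $Z(X,Y)=1$.

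If $Y\not\models Z$, then $(X,Y)$ satisfies neither $\pi(a)$ nor $Z^*$. So let $Y\models Z$. Then $(X,Y)\models\varphi_t\to Z$ iff $X\not\models\varphi_t$ or $Z(X,Y)=1$.

*Case $Z(X,Y)=1$.* By monotonicity of $\theta$, we get $(X,Y)\models Z^*$. By antimonotonicity in the second argument, we get $X\models Z$.

*Case $Z(X,Y)=0$.* All arguments of $\theta$ in $Z^*$ take the truth values that the original arguments have in $X$. Hence $(X,Y)\models Z^*$ iff $X\models Z$.

In both cases $Z^*$ agrees with $\pi(a)$. ∎

*Proof of Theorem 4.* By Lemma 1 and Proposition 3, it suffices to find a basic formula $Z$ of the stated size that has the values given in Proposition 2.

Exchanging $\wedge$ with $\vee$ and $\varphi_t$ with $\neg\varphi_t$ turns $Z$ into a basic formula with value $1-Z(I,X)$ at $(X,I)$. By Proposition 2, this converts a solution for $=$ into one for $\neq$. It at most doubles the size, so we may disregard $\neq$.

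*Property (a).* By negating weights and adjusting the bound, every inequality can be given relation $\ge$. Valiant (1984) shows that the majority of $m$ inputs has a monotone formula of size $m^{O(1)}$. By fixing inputs, the same holds for every unweighted threshold.

Apply such a formula to $w(t)$ copies of $\varphi_t$ for each positive weight and $|w(t)|$ copies of $\neg\varphi_t$ for each negative weight, with threshold $b+\sum_{w(t)<0}|w(t)|$. Its value at $(X,I)$ is $1$ iff the positive weights in $E(X)$ and the negative weights in $E(I)$ add up to at least $b$. For $I\subseteq X$, this is the largest total weight of a set between $E(I)$ and $E(X)$. For $X\subseteq I$, it is the smallest total weight of a set between $E(X)$ and $E(I)$. This matches Proposition 2.

For $\#\mathrm{count}$ with $=$, take the conjunction of the formulas for $\ge$ and $\le$. It is correct because all intermediate cardinalities occur.

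*Properties (b) and (c).* By (a), we may assume relation $=$. Drop all tuples of weight $0$. For sets $S\subseteq\Gamma$ of tuples, let
$$C_{S,\Gamma}=\bigwedge_{t\in S}\varphi_t\wedge\bigwedge_{t\in\Gamma\setminus S}\neg\varphi_t.$$
Write $C_S$ when $\Gamma$ contains all tuples.

The disjunction of the $C_S$ over all $S$ of weight $b$ has value $1$ at $(X,I)$ iff $E(I)\subseteq S\subseteq E(X)$ for some such $S$. For $I\subseteq X$, this is the condition of Proposition 2(a). For $X\subseteq I$, it says that $E(X)=E(I)$ and that this set has weight $b$. Since no weight is $0$, this is the condition of Proposition 2(b). It remains to factor this disjunction.

Partition the tuples into $m$ blocks and place them at the leaves of a balanced binary tree. Let $v$ range over the integers with $|v|\le N$. For a block $\Gamma$, let $Z_{\Gamma,v}$ be the disjunction of the $C_{S,\Gamma}$ over all $S\subseteq\Gamma$ with $|S|\le1$ and weight $v$. For a node $\Gamma$ with children $\Gamma_1$ and $\Gamma_2$, let
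$$Z_{\Gamma,v}=\bigvee_{v_1+v_2=v,\ |v_1|,|v_2|\le N}\big(Z_{\Gamma_1,v_1}\wedge Z_{\Gamma_2,v_2}\big).\tag{3}$$
At the root, the formula for $v=b$ has size $O(N^2)(4N+2)^{\lceil\log m\rceil}$. By distributivity, it has the values of the disjunction of those $C_S$ for which $S$ has weight $b$ and meets each block at most once.

Singleton blocks give (c).

For (b), every set of weight $b$ has at most $\kappa$ tuples. A random partition into $\kappa^2$ blocks places these tuples in different blocks with probability at least $1/2$. There are at most $(N+1)^\kappa$ such sets, so some family of $\lfloor\kappa\log(N+1)\rfloor+1$ partitions serves all of them. The disjunction of the corresponding formulas has size $N^{O(\log\kappa)}$. ∎

*Proof of Proposition 5.* We proceed in two steps.

*Step 1: for every threshold formula $F$, the function $J\mapsto F(J,\emptyset)$ has a monotone real formula of size at most $|F|$.*

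Call an occurrence $G$ of a subformula even or odd according to the number of negative weights on its path to the root. Associate with it the function $\hat G(J)=G(J,\emptyset)$ if it is even, and $\hat G(J)=1-G(\emptyset,J)$ if it is odd.

An even atom yields a variable, and an odd atom yields the constant $1$. For $G=[\sum_iw_iG_i\ge c]$ of either parity, $\hat G$ is a nondecreasing function of $\sum_i|w_i|\hat G_i$. Splitting this sum into binary additions creates no new leaves.

*Step 2: identifying the function.*

In the well-founded model of $P_J\cup\{h\leftarrow F\}$, no $x_i$ is certain, and exactly those in $J$ are possible. Hence $h$ is possible iff $F(J,\emptyset)=1$, and it is certain iff $F(\emptyset,J)=1$. The same holds for $\pi(a_\prec)$ in place of $F$.

*Case $a_=$.* If some $X\subseteq J$ has weight $b$, then $F(J,\emptyset)\ge F(X,X)=1$. Otherwise, $h$ is not possible under $\pi$ by Proposition 2(a), and precision gives $F(J,\emptyset)=0$. So Step 1 applied to $F$ yields the subset sum function.

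*Case $a_{\neq}$.* If some $X\subseteq J$ has weight $b$, then $F(\emptyset,J)\le F(X,X)=0$. Otherwise, $h$ is certain under $\pi$ by Proposition 2(b), and precision gives $F(\emptyset,J)=1$. So Step 1 applied to $[-F\ge0]$ yields the subset sum function. ∎

*Proof of Lemma 6.* Over the integers, $z_1+\dots+z_k=\mathbf e_1+py$ for some $y\in\{0,\dots,k-1\}^r$. Hence $z_0=p\big((k-1)\mathbf 1-y\big)$ lies in $\{0,\dots,kp-1\}^r$ and is zero modulo $p$. The $k+1$ atoms of $J_A$ have total weight $(k+1)Q^r+\mathrm{num}(g)=b$.

Now suppose that $X\subseteq J^B$ has weight $b$. The entries of $g$ are smaller than $Q$, and so are the entries of any sum of at most $k+1$ vectors from $\{0,\dots,kp-1\}^r$. Hence at most $k$ atoms weigh less than $(k+1)Q^r\le b$. At least $k+2$ atoms weigh at least $(k+2)Q^r>b$. Thus $|X|=k+1$.

Comparing digits in base $Q$ shows that the vectors of the atoms in $X$ add up to $g$, which equals $\mathbf e_1$ modulo $p$. Applying $B^{\mathsf T}$ expresses $\mathbf 1\in\mathbb F^s$ as a sum of $k+1$ vectors with at most $d$ nonzero entries each. This contradicts $s>(k+1)d$. ∎

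*Proof of Lemma 7.* Take a separating formula of size $\ell=L(\mathcal A,\mathcal B)$. Descend from the root, always to a largest child, until the size is at most $2\ell/3$. The subformula $G$ reached has size at least $\ell/3$.

Let $\alpha$ be a median of the values $G(J_A)$ for $A\in\mathcal A$, and $\beta$ be a median of the values $G(J^B)$ for $B\in\mathcal B$.

*Case $\alpha>\beta$.* Keep the $A$ with $G(J_A)\ge\alpha$ and the $B$ with $G(J^B)\le\beta$. These sets are separated by $G$.

*Case $\alpha\le\beta$.* Keep the $A$ with $G(J_A)\le\alpha$ and the $B$ with $G(J^B)\ge\beta$. Replace $G$ by the constant $\alpha$. The value of the whole formula does not decrease on the remaining $J_A$ and does not increase on the remaining $J^B$. So the new formula separates them, and its size is at most $2\ell/3$. ∎

*Proof of Lemma 8.* Start with $\mathcal Z=\mathcal A$ and repeat the following while $|\mathcal Z|\ge|\mathcal A|/2$. Choose a subspace $U^*\supseteq U$ of largest dimension such that some value of $A|_{U^*}$ is taken by at least a fraction
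$$p^{-0.9r(\dim U^*-\dim U)}$$
of $\mathcal Z$. Such a subspace exists because $U$ qualifies. Remove from $\mathcal Z$ the set $\mathcal Z^*$ of matrices taking this value.

The set $\mathcal Z^*$ is $(U^*,0.9)$-spread, since a subspace violating this would have qualified and has larger dimension. Moreover,
$$|\mathcal Z^*|\ge\tfrac12|\mathcal A|\,p^{-0.9r(\dim U^*-\dim U)},$$
which gives $c(\mathcal Z^*,U^*)\le c(\mathcal A,U)+1$.

The removed sets cover at least half of $\mathcal A$, and $\mathbb F^m$ has at most $p^{m^2}$ subspaces. Let $U'$ be the subspace whose sets cover the most matrices, and take these sets as the parts. ∎

*Proof of Lemma 9.* Let $u_1,\dots,u_m$ be a basis of a complement of $U$, and $v_1,\dots,v_{m'}$ be a basis of a complement of $V$. Draw $A\in\mathcal A$ and $B\in\mathcal B$ uniformly and independently, and put $\Xi_{ij}=(Bv_i)^{\mathsf T}(Au_j)$. Since $B^{\mathsf T}A\equiv_{U,V}M$, we have $B^{\mathsf T}A=M$ iff $\Xi_{ij}=v_i^{\mathsf T}Mu_j$ for all $i$ and $j$.

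We bound the Fourier coefficients of $\Xi$. Let $\omega$ be a primitive complex $p$-th root of unity, and let $K\in\mathbb F^{m'\times m}$ have rank $\rho\ge1$. A rank decomposition of $K$ gives
$$\sum_{i,j}K_{ij}\Xi_{ij}=\sum_{l=1}^{\rho}(Bv'_l)^{\mathsf T}(Au'_l),$$
where the $u'_l$ are linearly independent modulo $U$ and the $v'_l$ are linearly independent modulo $V$.

Let $\mu$ and $\nu$ be the distributions of $(Au'_l)_l$ and $(Bv'_l)_l$ on $\mathbb F^{\rho r}$. By the spread conditions, all their point probabilities are at most $p^{-0.7\rho r}$. Hence $\|\mu\|_2$ and $\|\nu\|_2$ are at most $p^{-0.35\rho r}$. The matrix $(\omega^{y^{\mathsf T}x})_{y,x\in\mathbb F^{\rho r}}$ is $p^{\rho r/2}$ times a unitary matrix. Therefore
$$\Big|\mathbb E\,\omega^{\sum_{i,j}K_{ij}\Xi_{ij}}\Big|\le p^{\rho r/2}\,\|\mu\|_2\|\nu\|_2\le p^{-0.2r}.$$

By Fourier inversion, $\Xi$ takes each value with probability at least
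$$p^{-mm'}\big(1-p^{mm'-0.2r}\big).$$
This is at least $\frac12p^{-sk}$ because $mm'\le sk\le s^2$ and $0.2r\ge12s^2$. ∎

*Proof of Lemma 10.* Let $\lambda$ and $R$ witness that $M$ is evasive. By (E2), $V$ has a basis $(v^{(i)})_{i\in R}$ such that $v^{(i)}$ restricted to $R$ is the $i$-th unit vector.

Call $\lambda'\in\mathbb F^k$ *admissible* if $\lambda'^{\mathsf T}u=\lambda^{\mathsf T}u$ for all $u\in U$. For such $\lambda'$, define a matrix $M[\lambda']$ as follows. All rows outside $R$ equal $\lambda'^{\mathsf T}$. Row $i\in R$ is the unique solution of $v^{(i)\mathsf T}M[\lambda']=v^{(i)\mathsf T}M$.

Let $u\in U$. By (E3), the vector $(M[\lambda']-M)u$ vanishes outside $R$. It is orthogonal to each $v^{(i)}$, so it vanishes on $R$ as well. Hence $M[\lambda']\equiv_{U,V}M$.

*Property (a).* We first find an admissible $\lambda'$ that satisfies (E1) for $U'$. Proceeding one dimension at a time, we may assume $\dim U'=\dim U+1$. Let $\ell=2^{d+1-\dim U}$.

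If no vector in $U'\setminus U$ has at most $\ell/2$ nonzero entries, take $\lambda'=\lambda$. Otherwise, pick such a vector $u_0$. Since $u_0\notin U$, there is an admissible $\lambda'$ with $\lambda'^{\mathsf T}u_0=0$. Every $u\in U'$ with $|u|\le\ell/2$ is a multiple of $u_0$ plus some $u_1\in U$ with $|u_1|\le\ell$. Hence $\lambda'^{\mathsf T}u=\lambda^{\mathsf T}u_1=0$.

The coordinate functionals indexed by $R$ are linearly independent on $V$, and thus on $V'$. Extend them by further coordinate functionals to a basis of the dual of $V'$. The resulting index set $R'\supseteq R$ satisfies (E2) for $V'$. Finally, $M[\lambda']$ satisfies (E3) because all its rows outside $R'$ equal $\lambda'^{\mathsf T}$.

*Property (b).* If $\mathbf e_j\in U$, then $\lambda_j=0$ by (E1), and we take $\lambda'=\lambda$. Otherwise, there is an admissible $\lambda'$ with $\lambda'_j=0$. In both cases, column $j$ of $M[\lambda']$ vanishes outside $R$, and $|R|=\dim V\le d$. ∎

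*Proof of Lemma 11.*

*Property (a).* Let $U$ be spanned by $\mathbf 1$ and let $V=\{0\}$.

For $U'\supseteq U$, the restriction $A|_{U'}$ of a uniform $A\in\mathcal A_0$ has $p^{r(\dim U'-1)}$ equally likely values. For any $V'$, the restriction $B|_{V'}$ of a uniform $B\in\mathcal B_0$ has $p^{(r-1)\dim V'}$ equally likely values. This gives (P1).

The two costs are $r/10$ and $s<r/10$, which gives (P2).

Every product $M=B^{\mathsf T}A$ satisfies $M\mathbf 1=\mathbf 1$, so all products are equivalent. They are evasive with $\lambda=\mathbf e_1$ and $R=\emptyset$, because the nonzero vectors in $U$ have $k>2^d$ nonzero entries.

*Property (b).* Let $U$, $V$, and $M$ witness the position. We use $k\le s$ and $r/20\ge3s^2\ge2sk+4$.

Apply Lemma 8 to $\mathcal A_1$ and to $\mathcal B_1$. This yields subspaces $U'\supseteq U$ and $V'\supseteq V$, and parts with unions $\mathcal A_2$ and $\mathcal B_2$. These unions have relative size at least $p^{-r/20-s^2-1}\ge p^{-r/10}$ in $\mathcal A$ and $\mathcal B$. So they are $(U,0.7)$-spread and $(V,0.7)$-spread, respectively.

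By Lemma 10(a), some $M'\equiv_{U,V}M$ is evasive for $(U',V')$. By Lemma 9, at least a fraction $\frac12p^{-sk}$ of $\mathcal A_2\times\mathcal B_2$ satisfies $B^{\mathsf T}A=M'$.

For $(A,B)\in\mathcal A_2\times\mathcal B_2$, define two *cells*:
$$
\begin{aligned}
\mathcal A_{A,B}&=\{A'\text{ in the part of }A\mid (Bv)^{\mathsf T}A'=(Bv)^{\mathsf T}A\text{ for all }v\in V'\},\\
\mathcal B_{A,B}&=\{B'\text{ in the part of }B\mid B'^{\mathsf T}Au=B^{\mathsf T}Au\text{ for all }u\in U'\}.
\end{aligned}
$$
Call a cell *small* if its relative size in its part is below $p^{-2sk-3}$.

For fixed $B$, each part of $\mathcal A_2$ splits into at most $p^{sk}$ cells. Hence $\mathcal A_{A,B}$ is small for at most a fraction $p^{-sk-3}\le\frac18p^{-sk}$ of the pairs. The same holds for $\mathcal B_{A,B}$. So there is a pair $(A,B)$ with $B^{\mathsf T}A=M'$ for which neither cell is small. We show that its cells form a position of level $i+1$, witnessed by $U'$, $V'$, and $M'$.

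For (P1), the parts have spread $0.9$ with respect to $U'$ and $V'$, and $2sk+3\le r/10$.

For (P2), each cost has grown by at most $r/20+1+(2sk+3)\le r/10$.

For (P3), take $A'\in\mathcal A_{A,B}$ and $B'\in\mathcal B_{A,B}$. The parts are fixed on $U'$ and $V'$. For $u\in U'$ and $v\in V'$, we therefore obtain
$$B'^{\mathsf T}A'u=B'^{\mathsf T}Au=M'u\qquad\text{and}\qquad v^{\mathsf T}B'^{\mathsf T}A'=(Bv)^{\mathsf T}A'=v^{\mathsf T}M'.$$

*Property (c).* Suppose that $L(\mathcal A,\mathcal B)\le1$. A constant separates nothing, so a nondecreasing function of a single atom $x_{j,z}$ separates the two sets. This atom belongs to $J_A$ for all $A\in\mathcal A$ and to $J^B$ for no $B\in\mathcal B$.

If $j=0$, then $z$ is zero modulo $p$ by the proof of Lemma 6, and the atom belongs to every $J^B$. So $j\ge1$, and $z$ is column $j$ of every $A\in\mathcal A$. Consequently, $|B^{\mathsf T}A\mathbf e_j|>d$ for all pairs in $\mathcal A\times\mathcal B$.

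On the other hand, (2) and (P2) give $\dim U\le d+1$ and $\dim V\le d$. By Lemma 10(b), some $M'\equiv_{U,V}M$ satisfies $|M'\mathbf e_j|\le d$. By Lemma 9, some pair has product $M'$. This is a contradiction. ∎

*Proof of Theorem 12.* By Lemma 6, every formula for the subset sum function separates $\mathcal A_0$ and $\mathcal B_0$. Let $q=\lfloor(r\log p)/20\rfloor$, and suppose that $L(\mathcal A_0,\mathcal B_0)\le(3/2)^{dq}$.

We construct, for $i=0,\dots,d$, a position of level $i$ with $L\le(3/2)^{(d-i)q}$.

*Base.* This is Lemma 11(a).

*Step.* Apply Lemma 7 up to $q$ times, stopping early if $L\le1$. The resulting subsets have relative size at least $2^{-q}\ge p^{-r/20}$ and satisfy $L\le(3/2)^{(d-i-1)q}$. By Lemma 11(b), they contain a position of level $i+1$.

The position of level $d$ has $L\le1$, contradicting Lemma 11(c). Hence $L(\mathcal A_0,\mathcal B_0)>(3/2)^{dq}$. Since $(r\log p)/20\ge10$, we have $q\ge0.045\,r\log p$. With $\log(3/2)>0.58$, this gives $(3/2)^{dq}\ge p^{dr/40}$. ∎

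*Proof of Corollary 13.* Let $d=\lfloor\log(\kappa-3)\rfloor\ge1$, and choose $k$, $s$, and $p$ as in Section 4.1. The prime exists by Bertrand's postulate. We have $k+2\le\kappa$, $s\le\kappa\log\kappa$, and $p\le2\kappa$. Moreover, $\kappa\le2^{d+1}+2\le8^d$, so $d\ge(\log\kappa)/3$.

Let $r=\lfloor\log N/(7\log p)\rfloor$. Since $\kappa\le(\log N)^{1/3}$, we have $r\ge60s^2$ and $p^r\ge N^{1/7}/p\ge N^{1/8}$ once $N$ exceeds an absolute constant.

The hard instance has $(k+1)(kp)^r\le Q^r$ atoms. Its weights lie in $[Q^r,2Q^r)$, and $b<(k+2)Q^r$. So the associated aggregates $a_=$ and $a_{\neq}$ have ratio at most $\kappa$. Using $Q\le p^3$, their norm is at most
$$(k+2)Q^r+Q^r(2Q^r+1)\le3Q^{2r}\le p^{7r}\le N.$$
By Proposition 5 and Theorem 12, every precise translation has size at least
$$p^{dr/40}\ge N^{d/320}\ge N^{(\log\kappa)/960}.\qquad∎$$

*Proof of Corollary 14.*

*Property (a).* The polynomial cases are Theorem 4(a). Corollary 13 covers $\#\mathrm{sum}$ with $=$ and $\neq$. Its weights are positive, so it also covers $\#\mathrm{sum}^+$. Negating all weights and the bound covers $\#\mathrm{sum}^-$, as this leaves $\pi$ unchanged.

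*Property (b).* The upper bound is Theorem 4(b). For the lower bound, apply Corollary 13 to $\kappa'=\min\{\kappa,\lfloor(\log N)^{1/3}\rfloor\}$. For fixed $\gamma$, we have $\log\kappa'=\Omega(\log\kappa)$. ∎

*Proof of Corollary 15.* In a definition of size $\sigma$, an atom of level $i$ unfolds to a formula of size at most $\sigma^i$. Corollary 13 thus gives $\sigma^D\ge N^{(\log\kappa)/1000}$.

For the upper bound, take the basic formula from the proof of Theorem 4(b), or its dual for $\neq$. It is a precise translation by Lemma 1. Introduce one auxiliary atom for the whole formula and one for each $Z_{\Gamma,v}$ of each partition. By (3), this yields $O(\kappa^3N\log N)$ rules of size $O(N^2)$ on $O(\log\kappa)$ levels. ∎

*Proof of Corollary 16.* By Step 1 in the proof of Proposition 5, together with Theorem 12 and the parameters of Corollary 13, the function $J\mapsto F(J,\emptyset)$ differs from the subset sum function. By classical equivalence, it is $1$ whenever the subset sum function is $1$. Hence some $J$ has no subset of weight $b$ although $F(J,\emptyset)=1$.

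For this $J$, atom $h$ is not possible under $\pi(a_=)$, and neither is any atom over $n$. Under $F$, atom $h$ is possible, and so are $n(0),n(f(0)),n(f(f(0))),\dots$. ∎
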